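# Tossing Coins Under Unimodality and Convexity: How Close Is the Gaussian Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $k$ tosses of each of $n$ coins whose success probabilities obey a shape constraint and lie in a fixed interval $[\eta,1-\eta]$, where $0<\eta\le 1/4$. Neykov (2019) proved Gaussian-type risk bounds for monotone coins, and predicted that unimodal and convex coins also resemble the Gaussian sequence model. We determine how far this resemblance can be strengthened by finding the Le Cam distance to the variance-stabilized Gaussian model, up to constants depending on $\eta$. For convex coins the distance is of order $\min\{\sqrt{n/k},\,k^{-3/8}\}$. For unimodal coins it is of order $\min\{1,\sqrt{n/k},\,k^{-1/4}+\log n/\sqrt k\}$. Asymptotic equivalence therefore holds for convex coins exactly when $k\to\infty$, and for unimodal coins exactly when $k/\log^2n\to\infty$. For sequences of total variation at most 2, the condition is $k/\log^3n\to\infty$. No smoothness is assumed.

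## 1 INTRODUCTION

Consider independent observations

$$O_i\sim Bin(k,p_i),\qquad i\in[n],\tag{1.1}$$

where the vector $\mathbf p$ has a known shape. For monotone $\mathbf p$, Neykov [2019] showed that isotonic regression satisfies adaptive and non-adaptive risk bounds of the form known for Gaussian noise, for both single and repeated tosses. That paper ends by predicting a similar parallel under convexity and unimodality.

The strongest form of such a parallel would cover all procedures and all bounded losses at once. It would say that data from (1.1) can be turned into data from

$$Y_i=\theta(p_i)+\xi_i/\sqrt k,\qquad \theta(p)=2\arcsin\sqrt p,\qquad \xi_i\overset{iid}{\sim}\mathcal N(0,1),\tag{1.2}$$

and back, without knowing $\mathbf p$. The smallest possible errors of these two conversions are Le Cam's deficiencies. We prove lower bounds on both, and construct conversions which attain them.

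Converting each coin separately gives error $O(\sqrt{n/k})$ [compare Carter, 2002], which is small only when $k\gg n$. The better bounds known to us require smoothness. Grama and Nussbaum [1998] proved asymptotic equivalence for binary regression with Hölder exponent above $1/2$. For Poisson and density data, Brown et al. [2004] obtained equivalence under Besov conditions, and Ray and Schmidt-Hieber [2018] found the exact order of the deficiencies for Hölder exponents in $(1/2,1]$.

These results do not cover our classes, whose members can jump by a constant between neighboring coins. A unimodal vector can even differ from a constant vector at a single unknown coin. In related problems with sparse count data, detection boundaries take their Gaussian form once the counts are large compared with $\log n$ [Arias-Castro and Wang, 2015, Mukherjee et al., 2015]. We show that equivalence for unimodal coins requires counts large compared with $\log^2n$, and that this suffices.

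### 1.1 Summary of Results

For probabilities in $[\eta,1-\eta]$, both deficiencies have the following orders.

- For convex vectors, the order is $\min\{\sqrt{n/k},\,k^{-3/8}\}$.
- For unimodal vectors, it is $\min\{1,\sqrt{n/k},\,k^{-1/4}+\log n/\sqrt k\}$.
- For vectors of total variation at most 2, and $n\ge \max(2,k^2)$, it is $\min\{1,(\log^3n/k)^{1/4}\}$.

When $n\ge k^2$, the last two are cases of one formula involving the number of times that $\mathbf p$ changes direction.

### 1.2 Notation

We fix $\eta\in(0,1/4]$. All probability vectors lie in $[\eta,1-\eta]^n$. The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\eta$. Let $V(\mathbf u)=\sum_i|u_{i+1}-u_i|$. Let $r(\mathbf u)$ be the number of *turns* of $\mathbf u$, that is, of sign changes among its nonzero increments. For a random variable, $\|\cdot\|_4$ is the $L_4$ norm.

For experiments $\mathcal A=(A_{\mathbf p})$ and $\mathcal B=(B_{\mathbf p})$ indexed by $\mathcal P$, the deficiency is

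$$\delta(\mathcal A,\mathcal B)=\inf_K\sup_{\mathbf p\in\mathcal P}\mathrm{TV}(KA_{\mathbf p},B_{\mathbf p}),$$

where $K$ ranges over Markov kernels. The Le Cam distance is the larger of the two deficiencies. We write $\Delta(\mathcal P)\asymp x$ when *both* deficiencies between (1.1) and (1.2) over $\mathcal P$ have order $x$. Finally, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le H$.

### 1.3 Organization

Section 2 states the results. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 discusses their scope.

## 2 TOSSING COINS UNDER SHAPE CONSTRAINTS

Let $\mathcal U_n$ be the set of probability vectors which are first nondecreasing and then nonincreasing. Let $\mathcal C_n$ be the set of those with nonnegative second differences.

**Theorem 2.1** (Unimodal Coins). For all $n,k\ge1$,

$$\Delta(\mathcal U_n)\asymp\min\Big\{1,\ \sqrt{\frac nk},\ \frac1{k^{1/4}}+\frac{\log n}{\sqrt k}\Big\}.$$

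**Theorem 2.2** (Convex Coins). For all $n,k\ge1$,

$$\Delta(\mathcal C_n)\asymp\min\Big\{\sqrt{\frac nk},\ \frac1{k^{3/8}}\Big\}.$$

Exchanging heads and tails gives Theorem 2.2 for concave vectors as well. The logarithm in Theorem 2.1 comes from a narrow peak at an unknown location. The next result gives the cost of several peaks. Let $\mathcal V_n(r)=\{\mathbf p:V(\mathbf p)\le2,\ r(\mathbf p)\le r\}$, and note that $\mathcal U_n\subset\mathcal V_n(1)$.

**Theorem 2.3** (Coins with $r$ Turns). For all $n\ge k^2$ and integers $r\ge0$,

$$\Delta(\mathcal V_n(r))\asymp\min\Big\{1,\ \frac1{k^{1/4}}+\min\Big(\sqrt{\frac rk}\,\log n,\ \frac{\log^{3/4}n}{k^{1/4}}\Big)\Big\}.$$

One pair of kernels attains this rate for all $r$ simultaneously.

**Proposition 2.4** (Adaptive Conversion). Put $\tau=\log(enk)$. There are kernels in both directions between (1.1) and (1.2), depending only on $n,k,\eta$, whose squared Hellinger errors at every $\mathbf p\in[\eta,1-\eta]^n$ are at most

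$$C\Big[\frac{1+V(\mathbf p)}{\sqrt k}+\min\Big(\frac{r(\mathbf p)\tau^2}{k},\ \frac{V(\mathbf p)\tau^{3/2}}{\sqrt k}\Big)\Big].$$

**Corollary 2.5** (Thresholds). Along any sequence of pairs $(n,k)$ with $n\ge2$, the Le Cam distance tends to zero

- over $\mathcal C_n$ if and only if $k\to\infty$;
- over $\mathcal U_n$ if and only if $k/\log^2n\to\infty$;
- over $\{V(\mathbf p)\le2\}$ if and only if $k/\log^3n\to\infty$.

*Proof.* The first two claims follow from Theorems 2.2 and 2.1. In the third, Proposition 2.4 gives sufficiency. Conversely, Theorem 2.1 forces $k\to\infty$. This settles the pairs with $n<k^2$, and Theorem 2.3 with $r=n$ settles the others. □

Below the unimodal threshold, the two models become as different as possible.

**Proposition 2.6** (Complete Failure). If $k\to\infty$ and $k/\log^2n\to0$, both deficiencies over $\mathcal U_n$ tend to 1.

## 3 LOWER BOUNDS

In this section $\mathcal A,\mathcal B$ denote (1.1) and (1.2) in either order. Suppose that a finitely supported prior and a loss with values in $[0,1]$ give Bayes risk $R$ in $\mathcal A$ and $R'$ in $\mathcal B$. Then $\delta(\mathcal A,\mathcal B)\ge R-R'$, and we call $R-R'$ the *gap* of the problem. Coins whose probabilities are held fixed do not affect it.

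Combining many small problems follows Brown and Zhang [1998]. The use of asymmetric priors follows Ray and Schmidt-Hieber [2018].

**Lemma 3.1** (Amplification). Take $M$ problems on disjoint groups of coins, each with gap at least $\gamma>0$. Suppose that $\mathcal P$ contains every combination of their parameter values, with the other coins held fixed. Then $\delta(\mathcal A,\mathcal B)\ge\frac18\min(1,\gamma\sqrt M)$.

*Proof.* Let $R_j,R_j'$ be the Bayes risks and put $\nu=\sum_jR'_j$. Let $\varphi$ rise linearly from 0 to 1 on $[\nu-3\sqrt M,\nu+3\sqrt M]$ and be constant on either side. Define $F(\mathbf x)=\mathbb E\varphi(\sum_jB_j)$ for independent $B_j\sim Ber(x_j)$. This function is affine and nondecreasing in each coordinate.

Use the product prior, and let the loss be $F$ evaluated at the $M$ individual losses. The posterior is a product, so the individual Bayes rules remain optimal. By independence, the Bayes risks are $F(\mathbf R)$ and $F(\mathbf R')$.

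Put $\gamma'=\min(\gamma,M^{-1/2})$, and take $\mathbf x=\mathbf R'+u\mathbf 1$ with $0\le u\le\gamma'$. Then $\sum_{i\ne j}B_i$ has mean within $\sqrt M$ of $\nu$ and variance at most $M/4$. With probability at least $3/4$ it lies within $2\sqrt M$ of $\nu$. Hence $\partial_jF(\mathbf x)\ge1/(8\sqrt M)$, and

$$F(\mathbf R)-F(\mathbf R')\ge F(\mathbf R'+\gamma'\mathbf 1)-F(\mathbf R')\ge\gamma'\sqrt M/8.\qquad\square$$

### 3.1 Testing One Coin and Searching Among Many

Let $\psi(x)=\log(1+e^x)$. For $1/4\le|\lambda|\le3/4$ and $\sigma\ge2$, put

$$g=\sigma/\sqrt{k\psi''(\lambda)},\qquad p^\pm=\psi'(\lambda\pm g/2).$$

We only use small $g$, so $p^\pm\in[1/4,3/4]$. Let $L=e^\Lambda$ be the likelihood ratio of $p^+$ to $p^-$ for one coin. Consider the law of $\Lambda$ under $p^+$.

In (1.2), it is normal with mean $b=k(\theta(p^+)-\theta(p^-))^2/2$ and standard deviation $s=\sqrt{2b}$. In (1.1), $\Lambda$ is an affine function of a binomial variable, with mean and variance

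$$b'=k\big[g\psi'(\lambda+\tfrac g2)-\psi(\lambda+\tfrac g2)+\psi(\lambda-\tfrac g2)\big],\qquad s'^2=kg^2\psi''(\lambda+\tfrac g2).$$

Since $(\theta\circ\psi')'=\sqrt{\psi''}$, Taylor expansion gives

$$b=\frac{\sigma^2}2+O(kg^4),\qquad b'-b=\frac{k\psi'''(\lambda)g^3}{12}+O(kg^4),\qquad s,s'=\sigma(1+O(g)).\tag{3.1}$$

The number $\psi'''(\lambda)$ is bounded away from zero, and its sign is opposite to that of $\lambda$. We take $\lambda>0$ if $\mathcal A$ is binomial and $\lambda<0$ otherwise. Then $\Lambda$ has the smaller mean in $\mathcal A$.

**Lemma 3.2** (Two Gaps). There is a constant $\sigma_0\ge2$ such that the following hold for $\sigma_0\le\sigma\le k^{1/4}$.

(a) If $\sigma=\sigma_0$, there is a problem on one coin, with values $p^\pm$, whose gap is at least $c/\sqrt k$.

(b) If $m\ge\max(k^{3/2},e^{8\sigma^2})$, there is a problem on $m$ coins whose gap is at least $c\sigma^2/\sqrt k$. In it, exactly one coin has probability $p^+$ and the rest have $p^-$.

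*Proof.* We have $g\le C/\sigma_0$. For large $\sigma_0$, therefore, $b\le\sigma^2$, and $\mathbb E_-L^2\le e^{2\sigma^2}$ in both models. Let $T$ be an independent standard exponential variable. In each model define

$$G=\mathbb E_-(L-e^b)_+=\mathbb P_+(\Lambda-b>T).$$

In the Gaussian model, $G=\mathbb E\Phi(-T/s)$. In the binomial model, the Berry–Esseen theorem gives

$$G=\mathbb E\Phi(x-T/s')+O(k^{-1/2}),\qquad x=(b'-b)/s'.$$

By (3.1), $|1/s-1/s'|=O(k^{-1/2})$ and $|x|\asymp\sigma^2/\sqrt k\le1$. Consequently

$$G_{\mathcal B}-G_{\mathcal A}\ge(c\sigma^2-C)/\sqrt k,\tag{3.2}$$

where $c,C$ do not depend on $\sigma_0$ once it is large.

For (a), test $p^+$ against $p^-$ with zero–one loss and prior mass $1/(1+e^b)$ on $p^+$. The Bayes risk is $(1-G)/(1+e^b)$, so (3.2) suffices.

For (b), let the exceptional coin $J$ be uniform on $[m]$, and put $B=me^{-b}$. An action is a list $S\subset[m]$ with $|S|\le B$. Its gain is $\mathbb 1(J\in S)-|S|/B$, and its loss is $(1-\text{gain})/2$. By (3.2), it is enough to show that the optimal expected gain is $G+O(k^{-1/2})$ in each model.

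Let $\mathbb P_0$ be the law when all coins have probability $p^-$. The marginal law of the data has density $m^{-1}\sum_iL_i$ with respect to $\mathbb P_0$. Its total variation distance from $\mathbb P_0$ is thus at most $(e^{2\sigma^2}/m)^{1/2}\le m^{-3/8}\le k^{-1/2}$. Every rule therefore has expected gain at most

$$\frac1m\sum_i\mathbb E_0\big[\mathbb 1(i\in S)(L_i-e^b)\big]+k^{-1/2}\le G+k^{-1/2}.$$

Conversely, the list $\{i:L_i>e^b\}$ has expected gain at least $G-1/B\ge G-k^{-1/2}$. If its size exceeds $B$, its gain is negative. Replacing it by the empty list in that case gives an allowed rule with no smaller gain. □

### 3.2 Proof of the Lower Bounds in Theorems 2.1–2.3

Suppose first that $k\ge k_0$, a large constant. Put $p_*=\psi'(\pm1/2)$, with the sign chosen as above. In Lemma 3.2(a), both values $p^\pm$ are within $\epsilon=C/\sqrt k$ of their *center* $\psi'(\lambda)$. Any center in a fixed neighborhood of $p_*$ is allowed.

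*A staircase.* Let $M=\min(n,\lfloor c\sqrt k\rfloor)$. Give coin $j\le M$ the center $p_*+2\epsilon j$, and fix the other coins at $3/4$. Every combination is nondecreasing. Lemmas 3.1 and 3.2(a) give the lower bound $c\min(\sqrt{n/k},k^{-1/4})$ over $\mathcal U_n$ and over each $\mathcal V_n(r)$.

*A parabola.* Let $M=\min(n,\lfloor ck^{1/4}\rfloor)$. Use the centers $p_*+4\epsilon(M+1-j)_+^2$, and perturb only the first $M$ coins. Each affected second difference starts at $4\epsilon$ or more, and changes by at most $4\epsilon$. Every combination is therefore convex. The same lemmas give $c\sqrt{M/k}$, as required in Theorem 2.2.

*Hidden peaks.* Suppose that $r\ge1$ and $n\ge k^2$. Put

$$\sigma^2=\min\Big(\sqrt k,\frac{\log n}{16}\Big),\qquad M=\min\big(\lceil r/2\rceil,\lfloor\sqrt k/\sigma\rfloor\big),\qquad m=\lfloor n/M\rfloor .$$

Then $m\ge n/\sqrt k\ge n^{3/4}$, so Lemma 3.2(b) applies with $\lambda=\pm1/2$. Use it on $M$ disjoint groups, and fix any remaining coins at $p^-$. The resulting vectors have at most $2M-1\le r$ turns, and variation at most $Mg/2\le2$. They are unimodal when $r=1$.

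Lemma 3.1 gives the lower bound $c\min(1,\sigma^2\sqrt{M/k})$. This is a positive constant if $\sigma^2=\sqrt k$. Otherwise it has order

$$\min\big(1,\ \sqrt{r/k}\,\log n,\ k^{-1/4}\log^{3/4}n\big).$$

Together with the staircase, this proves the lower bounds in Theorems 2.1 and 2.3 for $n\ge k^2$. For $n<k^2$ we have $\log n/\sqrt k\le Ck^{-1/4}$, so the staircase alone suffices for Theorem 2.1.

*Bounded $k$.* Each class contains $(x,1/4,\dots,1/4)$ for $x\in[1/4,3/4]$. It is thus enough to show that both deficiencies for a single coin are positive, for each $k<k_0$.

Any $k+2$ binomial laws on $\{0,\dots,k\}$ satisfy a nontrivial linear relation $\sum_jc_jP_j=0$, which every kernel preserves. The corresponding normal laws $Q_j$ are linearly independent. The deficiency from binomial to Gaussian is therefore at least $\|\sum_jc_jQ_j\|_1/(2\sum_j|c_j|)>0$.

If the reverse deficiency were zero, weak-* compactness would give $f:\mathbb R\to[0,1]$ with $\mathbb Ef(\theta+\xi/\sqrt k)=\sin^{2k}(\theta/2)$ on an interval of $\theta$. The right side is the probability of $k$ heads. Both sides are analytic, so equality holds at $\theta=0$. This forces $f=0$ almost everywhere, a contradiction. □

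### 3.3 Proof of Proposition 2.6

Take $\lambda=\pm1/2$ and $\sigma^2=\min(\log n,k^{2/3})$, so that $g\to0$. Put $t=|b-b'|/4$ and $m=\lceil e^{(b+b')/2}\rceil$. By (3.1), $t/\sigma\to\infty$, and eventually $m\le n$.

Give probability $p^+$ to a uniformly chosen coin $J\in[m]$, and $p^-$ to all other coins. The task is to identify $J$. We use the usual information-spectrum bounds from channel coding.

In $\mathcal B$, report any $i\le m$ with $\Lambda_i>\log m+t$. By Markov's inequality and a union bound, this succeeds with probability at least $\mathbb P_+(\Lambda>\log m+t)-e^{-t}$. In $\mathcal A$, every estimate satisfies

$$\mathbb P(\widehat J=J)=\frac1m\sum_i\mathbb E_0[\mathbb 1(\widehat J=i)L_i]\le e^{-t}+\mathbb P_+(\Lambda>\log m-t).$$

By Chebyshev's inequality, the first bound tends to 1 and the second to 0. □

## 4 UPPER BOUNDS

Call two experiments *convertible at cost* $c(\mathbf p)$ if there are kernels in both directions with squared Hellinger errors at most $c(\mathbf p)$. Costs add over independent products. Their square roots add along chains of conversions.

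We use the sample splitting of Nussbaum [1996]. Each experiment $\mathcal A_N$ below, based on $N\ge2$ tosses per coin, is equivalent by sufficiency to $\mathcal A_{N_1}\otimes\mathcal A_{N_2}$, where $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. Consider the chain

$$\mathcal A_{N_1}\otimes\mathcal A_{N_2}\ \leftrightarrow\ \mathcal A_{N_1}\otimes\mathcal B_{N_2}\ \leftrightarrow\ \mathcal B_{N_1}\otimes\mathcal B_{N_2}.$$

In each link the unchanged factor is an independent *pilot*, which may select the kernels applied to the other factor. The link costs at most the expected cost of that selection. Thus it suffices to convert between $N/3$ and $N$ tosses per coin, given a pilot of size at least $N/3$ from either experiment. Since $H^2\le2$, the bounds proved this way are trivial for bounded $N$.

### 4.1 Local Conversions

We use two published results.

- **Bobkov [2018].** Let $X_t$ be independent and centered, with $\sum_t\mathbb EX_t^2=1$. The quantile coupling of their sum with $Z\sim\mathcal N(0,1)$ satisfies $\|\sum_tX_t-Z\|_4\le C(\sum_t\mathbb EX_t^6)^{1/4}$. In particular, every sum $U$ of independent Bernoulli variables satisfies
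$$\|U-\mathbb EU-\mathrm{sd}(U)Z\|_4\le C.\tag{4.1}$$
- **Maló [1895].** If $\sum a_jx^j$ and $\sum b_jx^j$ have nonnegative coefficients and only real zeros, then $\sum a_jb_jx^j$ has only real zeros, unless it vanishes identically.

**Lemma 4.1** (Splitting a Sum). Let $U_1,U_2$ be independent, each a sum of $N$ independent Bernoulli variables with means in $[\eta,1-\eta]$. Denote their variances by $\sigma_1^2,\sigma_2^2$, and put

$$S=U_1+U_2,\qquad\alpha=\frac{\sigma_1^2}{\sigma_1^2+\sigma_2^2},\qquad D=U_1-\mathbb EU_1-\alpha(S-\mathbb ES),\qquad\rho=\mathrm{sd}(D).$$

Generate $U_1$ given $S$ by the quantile transform of an independent $Z\sim\mathcal N(0,1)$. Then $\|D-\rho Z\|_4\le C$.

*Proof.* We may assume that $N$ is large. Given $S=s$, the probabilities of $U_1$ are proportional to $\mathbb P(U_1=j)\mathbb P(U_2=s-j)$. After a shift of indices, Maló's theorem shows that their generating polynomial has only real zeros. The conditional law is therefore that of a sum of independent Bernoulli variables, and (4.1) applies to it.

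Put $z=(s-\mathbb ES)/\sqrt N$. By Hoeffding's inequality and $|D|\le 2N$, it now suffices to prove

$$|\mathbb E(D\mid s)|+|\mathrm{sd}(D\mid s)-\rho|\le C(1+z^2)\qquad\text{for }|z|\le c\sqrt N.\tag{4.2}$$

Add a common number $t=O(|z|/\sqrt N)$ to all logits so that $S$ has mean $s$. This preserves the conditional law and keeps the probabilities bounded away from 0 and 1. It increases $\mathbb EU_j$ by $t\sigma_j^2+O(Nt^2)$. Hence it changes $D$ on $\{S=s\}$ by a constant of size $O(z^2)$, and changes $\rho$ by $O(|z|)$. We may therefore assume that $\mathbb ES=s$.

Write $D=\sum_jc_j(X_j-q_j)$ in terms of the individual tosses, with means $q_j$ and variances $v_j$. Then $|c_j|\le1$, $\sum c_jv_j=0$ and $\sum c_j^2v_j=\rho^2\asymp N$. The function $\phi(u)=\mathbb Ee^{iu(S-s)}$ satisfies $|\phi(u)|\le e^{-cNu^2}$ on $[-\pi,\pi]$. For $|u|\le1$, put

$$q_j(u)=\frac{q_je^{iu}}{1-q_j+q_je^{iu}}=q_j+iuv_j+O(u^2),\qquad\mu(u)=\sum_jc_j(q_j(u)-q_j)=O(Nu^2).$$

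Independence gives $\mathbb E[De^{iu(S-s)}]=\phi(u)\mu(u)$ and

$$\mathbb E[(D^2-\rho^2)e^{iu(S-s)}]=\phi(u)\Big[\mu(u)^2+\sum_jc_j^2\big(q_j(u)(1-q_j(u))-v_j\big)\Big]=\phi(u)\,O(N^2u^4+N|u|).$$

For $1\le|u|\le\pi$, expanding $D$ and $D^2$ shows that both expectations are $O(N^2e^{-cN})$. Their integrals over $[-\pi,\pi]$ are thus $O(N^{-1/2})$ and $O(1)$ respectively.

The local limit theorem gives $\mathbb P(S=s)\ge cN^{-1/2}$. By Fourier inversion, $\mathbb E(D\mid s)=O(1)$ and $\mathbb E(D^2\mid s)=\rho^2+O(\sqrt N)$. This proves (4.2). □

Given two coins with angles $\theta_i=\theta(p_i)$, put $d=\theta_1-\theta_2$ and define $\bar p$ by $\theta(\bar p)=(\theta_1+\theta_2)/2$. Their *merged experiment* is

$$Bin(2N,\bar p)\otimes\mathcal N(\sqrt{N/2}\,d,\,1).$$

**Lemma 4.2** (Three Conversions). Let each coin be tossed $N$ times, and let $A\ge1$ be an integer.

(a) Take $\ell$ coins, where $\ell$ is a power of two, and a known vector $\mathbf q\in[\eta,1-\eta]^\ell$. Put $w=\max_i|p_i-q_i|$ and $a_i=\operatorname{logit}p_i-\operatorname{logit}q_i$. The binomial and Gaussian experiments are convertible at cost

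$$CA\,e^{C(N/A+1)\ell w^2}\log^2(2\ell)\,(w+V(\mathbf a))^2.$$

(b) For one coin, they are convertible at cost $C/N$.

(c) Two coins and their merged experiment are convertible at cost $C/N$. With other kernels, they are convertible at cost $CAd^2e^{CNd^2/A}$.

Part (a) couples likelihood ratios as in Grama and Nussbaum [1998], using the dyadic scheme of Komlós et al. [1975]. Its logarithm does not involve $N$, which matters for our rates. The second conversion in (c) is exact for equal coins, and is a binomial counterpart of the Poisson construction of Brown et al. [2004].

*Proof.* Dividing each coin's tosses into $A$ batches, each of size at most $N/A+1$, reduces the claims involving $A$ to the case $A=1$.

(a) Put $W_i=\sqrt{Nq_i(1-q_i)}\,\xi_i$, and write $W(I)$ for the sum over an interval $I$. We construct independent $O_i\sim Bin(N,q_i)$ from $\boldsymbol\xi$.

First obtain their total from $W([\ell])$ by a quantile transform. Then split each dyadic interval $I$ into halves $I_1,I_2$ by Lemma 4.1, with $\rho Z=W(I_1)-\alpha W(I)$. These Gaussian contrasts and the total are independent, so the construction has the required law.

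Let $e_i=O_i-Nq_i-W_i$. Then

$$e(I_1)=\alpha e(I)+(D-\rho Z),\qquad e(I_2)=(1-\alpha)e(I)-(D-\rho Z).$$

Since $c\le\alpha\le1-c$, induction from (4.1) gives $\|e(I)\|_4\le C$ for every dyadic $I$. Every partial sum therefore has norm at most $C\log(2\ell)$. Summation by parts gives

$$\Big\|\sum_ia_ie_i\Big\|_4\le C\log(2\ell)(w+V(\mathbf a)).$$

Set $Y_i=\theta(q_i)+\xi_i/\sqrt N$ and $h_i=\theta(p_i)-\theta(q_i)$. The likelihood ratios of $\mathbf p$ to $\mathbf q$ in the two models satisfy

$$\log L=\sum_ia_i(O_i-Nq_i)-N\sum_i\mathrm{KL}(q_i\|p_i),\qquad\log L'=\sqrt N\sum_ih_i\xi_i-\frac N2\sum_ih_i^2.$$

We have $a_i\sqrt{q_i(1-q_i)}=h_i+O(w^2)$ and $\mathrm{KL}(q_i\|p_i)=h_i^2/2+O(w^3)$. Thus

$$\|\log L-\log L'\|_4\le\Big\|\sum_ia_ie_i\Big\|_4+C\sqrt{N\ell}\,w^2+CN\ell w^3.$$

Both $\mathbb EL^2$ and $\mathbb EL'^2$ are at most $e^{CN\ell w^2}$. Also $(\sqrt L-\sqrt{L'})^2\le(\log L-\log L')^2(L+L')$. By Cauchy–Schwarz, $\mathbb E(\sqrt L-\sqrt{L'})^2$ is at most the stated cost.

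Let $\Gamma$ be the joint law just constructed. Take as kernels its conditional laws of $\mathbf Y$ given $\mathbf O$, and of $\mathbf O$ given $\mathbf Y$. At parameter $\mathbf p$ they produce the joint laws $L\,d\Gamma$ and $L'\,d\Gamma$. Passing to marginals proves (a).

(b) Let $q$ be the pilot estimate of $p$, clipped to $[\eta,1-\eta]$. Then $\sqrt N|p-q|$ is sub-Gaussian. Apply (a) with $A$ a large constant, and take expectations.

(c) For the first bound, convert both coins by (b), pass to their Gaussian average and difference, and convert the average back by (b).

For the second, use the coupling in (a) with $q_1=q_2=\bar p$. Here $S=O_1+O_2$ is independent of $Z=(\xi_1-\xi_2)/\sqrt2$, and $L'=\exp(\sqrt{N/2}\,dZ-Nd^2/4)$. Under $L'\,d\Gamma$, the pair $(S,Z)$ therefore has exactly the merged law.

The law of $O_1$ given $S$ under $\Gamma$ is hypergeometric. Consequently the conditional laws linking $\mathbf O$ and $(S,Z)$ do not depend on the unknown $\bar p$, and are valid kernels. Since $L'$ depends only on $Z$, they again produce $L\,d\Gamma$ and $L'\,d\Gamma$ on $(\mathbf O,S,Z)$. The bound from (a) applies, with $w+V(\mathbf a)\le C|d|$. □

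Part (b) gives the upper bound $C\sqrt{n/k}$ over every class.

### 4.2 Proof of Proposition 2.4

We repeatedly merge adjacent coins. Isotonic regression on the pilot decides which conversion in Lemma 4.2(c) to use.

**Lemma 4.3** (One Round). Take an even number, at most $n$, of coins, each tossed $N\le nk$ times. Let their vector of angles $\boldsymbol\theta$ have variation $V$ and $r$ turns. Without knowing $V$ or $r$, one can convert between the coins and the merged experiments of the pairs $(2j-1,2j)$ at cost

$$C\Big[\frac{1+V}{\sqrt N}+\min\Big(\frac{r\tau^2}N,\ \frac{V\tau^{3/2}}{\sqrt N}\Big)\Big].$$

*Proof.* From either kind of pilot, form the plug-in estimates $\widetilde\theta_i$, clipped to $[0,\pi]$. Let $E_j$ be $\sqrt N$ times the larger absolute error in pair $j$. The $E_j$ are independent, and $\mathbb Ee^{cE_j^2}\le2$.

Let $\zeta_j$ be the largest average of the $E$'s over an interval containing $j$. An interval of length $v$ has average above $x$ with probability at most $(2e^{-cx^2})^v$, and at most $v$ such intervals contain $j$. Hence $\mathbb E\zeta_j^3\le C$. Over any interval of coins meeting pair $j$, the average error is at most $2\zeta_j/\sqrt N$ in absolute value.

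Put $\epsilon=C_0\sqrt{\tau/N}$. For large $C_0\ge1$, the event $\mathcal G=\{\max_i|\widetilde\theta_i-\theta_i|\le\epsilon\}$ fails with probability at most $1/N$. Its complement contributes at most $2/N$ to the cost.

*The kernels.* Going from left to right, cut the coins into maximal segments on which $\widetilde{\boldsymbol\theta}$ has range at most $3\epsilon$. On each segment, compute both the increasing and the decreasing least squares fit to $\widetilde{\boldsymbol\theta}$. *Flag* a pair if it straddles two segments, or if either fit changes by more than $N^{-1/2}$ across it.

Let $d_j,\widetilde d_j$ be the true and estimated differences in pair $j$. For flagged pairs use the first conversion of Lemma 4.2(c). For the others use the second, with $A_j=\lceil A_0(1+N\widetilde d_j^{\,2})\rceil$ and $A_0$ a large constant.

*Flagged pairs.* On $\mathcal G$, each nonfinal segment together with the next coin has true range greater than $\epsilon$. There are thus at most $1+V/\epsilon$ segments. Each accounts for at most $1+2\sqrt N\min(\pi,3\epsilon)$ flags. The total number of flags is at most $C(1+V)\sqrt N$, and their cost is at most $C(1+V)/\sqrt N$.

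*Underestimated differences.* The event $|\widetilde d_j|<|d_j|/2$ has probability at most $2e^{-cNd_j^2}$. On it, $A_0\le A_j\le 2A_0(1+Nd_j^2)$. For large $A_0$, this event contributes at most

$$Cd_j^2(1+Nd_j^2)e^{-cNd_j^2/2}\le C|d_j|/\sqrt N$$

to the expected cost of an unflagged pair. These terms sum to at most $CV/\sqrt N$. Off this event, the cost of the pair is at most $CA_jd_j^2$. It remains to sum this quantity over unflagged pairs, on $\mathcal G$.

*Segments on which $\boldsymbol\theta$ is monotone.* Suppose that $\boldsymbol\theta$ is nondecreasing on the segment; the other case is symmetric. The increasing fit is

$$\widehat\theta_i=\min_{v\ge i}\max_{u\le i}\frac{\widetilde\theta_u+\dots+\widetilde\theta_v}{v-u+1},$$

with $u,v$ in the segment. Taking $v=i$ at $i=2j-1$, and $u=i$ at $i=2j$, gives

$$\widehat\theta_{2j-1}\le\theta_{2j-1}+2\zeta_j/\sqrt N,\qquad\widehat\theta_{2j}\ge\theta_{2j}-2\zeta_j/\sqrt N.$$

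An unflagged pair therefore has $\sqrt N|d_j|\le1+4\zeta_j$ and $\sqrt N|\widetilde d_j|\le1+6\zeta_j$. Hence $A_jd_j^2\le C(1+\zeta_j)^3|d_j|/\sqrt N$. The expected sum is at most $CV/\sqrt N$.

*The other segments.* Each of these contains a turn, so together they consist of at most $2r$ monotone runs. On $\mathcal G$, each run has range at most $5\epsilon$. The pairs inside these segments thus satisfy

$$\sum_j|d_j|\le\min(V,10r\epsilon),\qquad|d_j|\le5\epsilon,\qquad A_j\le C\tau.$$

Their total cost is at most $C\tau\epsilon\min(V,r\epsilon)$, as required. □

To prove Proposition 2.4, apply the lemma with $N=k,2k,4k,\dots$, setting aside the Gaussian differences after each round. Whenever the number of coins is odd, convert the last one by Lemma 4.2(b). When no coins remain, the Gaussian variables collected form an orthogonal transform of $\sqrt k\,\mathbf Y$.

A round replaces the angles by averages of adjacent pairs, which does not increase their variation. It does not increase their number of turns either. Indeed, the new increments are obtained, up to a positive factor, by twice averaging neighboring increments and then taking a subsequence. Neither operation creates sign changes.

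The bound in Lemma 4.3 thus decreases by a factor of at least $\sqrt2$ in each round. Summing square roots proves the proposition. □

The upper bound in Theorem 2.3 follows because $\tau\le C\log n$ when $n\ge\max(2,k^2)$. The one in Theorem 2.1 follows from $\tau/\sqrt k\le Ck^{-1/4}+\log n/\sqrt k$.

### 4.3 Proof of the Upper Bound in Theorem 2.2

We must achieve cost $Ck^{-3/4}$, and may assume that $k$ is large and $n\ge2$. We will apply Lemma 4.2(a) on intervals where $\mathbf p$ is nearly linear.

Either pilot, of size $k'\ge k/3$, gives independent *unbiased* estimates $\widetilde p_i$ whose errors are sub-Gaussian at scale $k^{-1/2}$. For coins, use the empirical frequency. For Gaussian data, use $(1-e^{1/(2k')}\cos Y_i)/2$, which is a Lipschitz function of $Y_i$.

*The partition.* For a dyadic interval $I$ of length $\ell\ge2$, put $N_I=k\ell$ and consider the three translated windows

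$$W_1=I-4\ell,\qquad W_2=I+4\ell,\qquad W_3=I+6\ell.$$

If they lie in $[n]$, let $m_t$ and $\widetilde m_t$ be the averages of $\mathbf p$ and $\widetilde{\mathbf p}$ over $W_t$. Put $T_I=m_3-\frac54m_2+\frac14m_1$, and define $\widetilde T_I$ likewise. The variable $\zeta_I=\sqrt{N_I}\max_t|\widetilde m_t-m_t|$ is sub-Gaussian.

Start from the smallest dyadic interval containing $[n]$, and discard intervals disjoint from $[n]$. Accept $I$ if its windows lie in $[n]$ and $|\widetilde T_I|\le B/\sqrt{N_I}$, where $B$ is a large constant. Otherwise halve $I$ and continue. Accept all singletons, and convert them by Lemma 4.2(b).

Every point in a window of $I$ is at distance greater than $3\ell$, and at most $6\ell$, from $I$. Distinct nested intervals therefore have disjoint windows, and their pilot statistics are independent.

*The cost of one interval.* Let $u$ be the affine function with averages $\widetilde m_1,\widetilde m_2$ on $W_1,W_2$. Then $\widetilde T_I$ is the difference between $\widetilde m_3$ and the average of $u$ on $W_3$. If $I$ is accepted, the convex function $f=\mathbf p-u$ has all three window averages in $[-\epsilon,\epsilon]$, where $\epsilon=(B+\zeta_I)/\sqrt{N_I}$.

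Jensen's inequality at the centers of $W_1,W_2$ gives $f\le\epsilon$ on $I$. Next choose $y\in W_2$ with $f(y)\ge-\epsilon$, and $z\in W_3$ with $f(z)\le\epsilon$. For $x\in I$, convexity gives

$$f(x)\ge f(y)-\frac{y-x}{z-y}\big(f(z)-f(y)\big)\ge-11\epsilon.$$

Apply Lemma 4.2(a) on $I$, with $\mathbf q$ equal to $u$ clipped to $[\eta,1-\eta]$. Then $w\le11\epsilon$. The vector $\mathbf p-\mathbf q$ consists of at most three convex pieces, so its variation is at most $Cw$. Moreover,

$$a_i=(p_i-q_i)\int_0^1\operatorname{logit}'\big(q_i+t(p_i-q_i)\big)\,dt.$$

The integral is bounded, and its variation in $i$ is at most $C(V(\mathbf p)+V(\mathbf q))\le C$. Hence $V(\mathbf a)\le Cw$.

Choose the constant $A$ large, and recall that we may assume $k\ge A$. The exponential factor in Lemma 4.2(a) is then at most $e^{C(B+\zeta_I)^2/A}$. Conditionally on reaching $I$, its expected cost is therefore at most

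$$C\log^2(2\ell)/(k\ell).\tag{4.3}$$

This bound also holds for singletons.

*Counting intervals.* Call an interval of length at least 2 *rough* if its windows leave $[n]$ or if $|T_I|>N_I^{-1/2}$. We claim that at most $CN^{1/4}$ intervals of length $\ell$ are rough, where $N=k\ell$.

At most 11 have a window leaving $[n]$. For the rest, let $s_j$ be the increments of the means of $\mathbf p$ over consecutive dyadic intervals of length $\ell$. These means form a convex sequence in $[0,1]$. Thus $s_j$ is nondecreasing and $\sum_j|s_j|\le2$. For the $j$th interval,

$$T_I=s_{j+4}+s_{j+5}-\frac14\sum_{t=-4}^3s_{j+t}\in\big[0,\ 2(s_{j+5}-s_{j-4})\big].$$

At most $4N^{1/4}$ indices have $\max(|s_{j+5}|,|s_{j-4}|)>N^{-1/4}$. Over the remaining indices, the sum of $s_{j+5}-s_{j-4}$ telescopes to at most $18N^{-1/4}$. At most $36N^{1/4}$ of these are rough, which proves the claim.

*The total cost.* Choose $B$ so that an interval which is not rough is rejected with probability at most $1/8$. The starting interval is rough and is never accepted. Charge every other interval to its nearest rough strict ancestor.

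A rough interval has at most $2^j$ descendants $j$ generations below it. By independence, each one charged to it is reached with probability at most $8^{1-j}$. Its bound (4.3) is at most $2^j$ times that of the ancestor. Since $\sum_j4^j8^{1-j}<\infty$, the expected total cost is at most

$$C\sum_{\ell=2,4,8,\dots}(k\ell)^{1/4}\,\frac{\log^2(2\ell)}{k\ell}\le Ck^{-3/4}.\qquad\square$$

## 5 DISCUSSION

The two extensions proposed by Neykov [2019] behave differently at the level of experiments. With probabilities bounded away from 0 and 1, any diverging number of tosses makes convex coins asymptotically Gaussian, however many coins there are. Unimodal coins need $k\gg\log^2n$, because the search for a hidden peak amplifies the skewness of a toss. This does not contradict squared-error bounds which agree up to constants. It identifies when such agreement can be strengthened to cover every bounded decision problem.

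We have not determined the dependence on $\eta$ as $\eta\to0$. The lower bound for a general number of turns is proved only for $n\ge k^2$. The convex and unimodal rates, and the three thresholds in Corollary 2.5, require no relation between $n$ and $k$.

## References

E. Arias-Castro and M. Wang. The sparse Poisson means model. *Electronic Journal of Statistics*, 9, 2015.

S. G. Bobkov. Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probability Theory and Related Fields*, 170, 2018.

L. D. Brown, A. V. Carter, M. G. Low, and C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *The Annals of Statistics*, 32, 2004.

L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *The Annals of Statistics*, 26, 1998.

A. V. Carter. Deficiency distance between multinomial and multivariate normal experiments. *The Annals of Statistics*, 30, 2002.

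I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. *Probability Theory and Related Fields*, 111, 1998.

J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32, 1975.

E. Maló. Note sur les équations algébriques dont toutes les racines sont réelles. *Journal de Mathématiques Spéciales*, 4, 1895.

R. Mukherjee, N. S. Pillai, and X. Lin. Hypothesis testing for high-dimensional sparse binary regression. *The Annals of Statistics*, 43, 2015.

M. Neykov. Tossing coins under monotonicity. In *AISTATS*, PMLR 89, 2019.

M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *The Annals of Statistics*, 24, 1996.

K. Ray and J. Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Mathematical Statistics and Learning*, 1, 2018.
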